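# On the complete parity localization of Hamming codes with even minimum distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a uniformly random binary code of length $n$, size $N$ and minimum distance at least $d$ has all its words of the same parity, for even $d$ and $d/n\to\delta\in(0,1/2)$. Let $\tilde\rho$ be the ratio of $N$ to the Varshamov-Gilbert bound, and assume $\ln n\ll\tilde\rho\le cn$, with $c$ below an explicit function of $\delta$. We prove that the number of words of minority parity is governed by $\nu=N\exp[-N\binom{n-1}{d-1}2^{1-n}]$: it is asymptotically Poisson if $\nu$ converges, and it is $(1+o(1))\nu$ if $\nu\to\infty$. When $\delta$ satisfies an explicit inequality (numerically, $\delta<0.209\ldots$), this range contains a sharp threshold for complete localization on one sublattice. The same threshold decides whether the parity bit is, up to complementation, the only bit that raises the distance of a random code of length $n-1$ and distance $d-1$.

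---

An $(n,N,d)$ code is a set of $N$ words of $H_2^n=\{0,1\}^n$ at mutual Hamming distances at least $d$. Let $\Omega(n,N,d)$ be the number of such codes. When $d$ is even, the standard way to make one is to append a parity bit to an $(n-1,N,d-1)$ code. The weights can be made all even or all odd, so that
$$\Omega(n,N,d)\ge 2\,\Omega(n-1,N,d-1).\tag{1}$$
We ask when this construction accounts for almost all codes. *At what size does the distance constraint alone force a typical code to obey a parity check, without a single exception?*

The question is suggested by the work of Parisi and Zamponi [1], who treated a code as a liquid of hard spheres. For even $d$ they found an instability towards the even or the odd sublattice. Their preliminary simulations suggested a first order transition to a completely localized phase. A code has exponentially many words, however, so its entropy per word cannot tell whether the minority sublattice is empty. For this one needs the ratio of the two sides of (1) to within a factor $1+o(1)$.

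Let $V_j=\sum_{i\le j}\binom ni$, let $\tilde\rho=NV_{d-1}/2^n$ be the reduced density, and put $v(x)=-x\ln x-(1-x)\ln(1-x)$. As in [1], let
$$\varphi_S(\delta)=\tfrac12\Big[v\big(\tfrac12-\sqrt{\delta(1-\delta)}\big)+v(\delta)-\ln2\Big]>0\tag{2}$$
be the exponent associated with Samorodnitsky's bound [2]. Throughout the paper $n\to\infty$ and
$$d\ \text{is even},\qquad \frac dn\to\delta\in(0,\tfrac12),\qquad \frac{\tilde\rho}{\ln n}\to\infty,\qquad \limsup\frac{\tilde\rho}{n}<\frac{\varphi_S(\delta)}{2\delta}.\tag{3}$$
Under these assumptions we show that (1) is asymptotically an equality if and only if
$$\nu=N\exp\Big[-\frac{N}{2^{n-1}}\binom{n-1}{d-1}\Big]\tag{4}$$
tends to zero, and we find the limit law of the number of exceptional words. To leading order, $\nu$ passes from $\infty$ to $0$ at
$$\tilde\rho_{\rm loc}=\frac{\ln2-v(\delta)}{2(1-2\delta)}\,n .\tag{5}$$
This density lies in the range (3) precisely when
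$$\ln2-v(\delta)<(1-2\delta)\,v\big(\tfrac12-\sqrt{\delta(1-\delta)}\big),\tag{6}$$
which numerically means $\delta<0.209\ldots$ For example, at $\delta=0.1$ the threshold is at $0.230\,n$ and the range extends to $0.331\,n$. When (6) fails we do not reach the threshold, and we prove that exceptional words persist in the whole range (3).

Section I introduces the notation and relates localization to the connectivity of a contact graph. Section II compares the problem with earlier work. Section III states and proves the results, and section IV discusses what remains open. Some estimates on Hamming balls are proved in the Appendix.

## I. HARD SPHERES ON TWO SUBLATTICES

### A. Definitions

We write $|x|$ for the weight of $x$, so that $|x+y|$ is the distance. The words of even and odd weight form the sublattices $H_e$ and $H_o$, each of size $M=2^{n-1}$. A word $x$ excludes the ball $B(x)=\{y:|x+y|<d\}$, of volume $V=V_{d-1}$. This ball has $V_e$ sites on the sublattice of $x$ and $V_o$ on the other, where
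$$V_e=\sum_{i\le d-2}\binom{n-1}{i}\sim\delta V,\qquad \Delta\equiv V_o-V_e=\binom{n-1}{d-1}\sim(1-2\delta)V .\tag{7}$$
Given a code $C$, a site $x$ is *free* if $B(x)\cap C=\emptyset$. The set of free sites is $F=F(C)$, and $F_{e,o}=F\cap H_{e,o}$. We put
$$r=N/M,\qquad a=rV_e\sim2\delta\tilde\rho,\qquad z=re^{a},\qquad\text{so that}\quad \nu=Mze^{-rV_o}.\tag{8}$$
Note that $rV=O(n)$. By (3) we can fix $\sigma>0$ such that $a\le(\varphi_S-4\sigma)n$ for large $n$. Define
$$z_*=\frac{e^{(\varphi_S-2\sigma)n}}{V},\qquad \Lambda=Ve^{-(\varphi_S-\sigma)n},\qquad \eta=z_*\Lambda=e^{-\sigma n}.\tag{9}$$
Since $\varphi_S\le v(\delta)/2$, we have $z_*\le e^{-nv(\delta)/2}$ for large $n$. Fix $\gamma\in(0,1/2)$ with $v(\gamma)=v(\delta)/4$, and call two sites *close* if their distance is at most $\gamma n$. Each site is close to at most $Q=e^{nv(\gamma)}$ sites.

A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. The letter $\varepsilon$ denotes a positive negligible quantity that depends only on the sequence $(n,N,d)$. It may change from one occurrence to the next, and in particular it absorbs powers of $n$. The quantities
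$$1/N,\quad V/M,\quad \Lambda/V,\quad \eta,\quad z/z_*,\quad z_*Q,\quad \nu/N$$
are negligible, and so is $e^{-c\tilde\rho}$ for every fixed $c>0$. All inequalities are meant for large $n$.

### B. Extensions and contacts

The *contact graph* of an $(n-1,N,d-1)$ code joins the words at distance exactly $d-1$. An *extension* of the code is an $(n,N,d)$ code obtained by appending one bit to each word. Every $(n,N,d)$ code is an extension of exactly one $(n-1,N,d-1)$ code.

A choice of bits gives an extension if and only if words in contact receive different bits. Words in contact have opposite parities, since $d-1$ is odd. The condition is therefore that they have the same parity after the extension. Hence *the extensions are obtained by choosing a parity freely for each component of the contact graph*. This is analogous to the cluster representation of the Widom-Rowlinson model [3].

In particular, $\Omega_m\equiv\Omega(n-1,m,d-1)$ is the number of $(n,m,d)$ codes contained in $H_e$. Let $\omega_k\Omega_N$ be the number of $(n,N,d)$ codes with exactly $k$ odd words. Then $\omega_0=1$ and $\omega_k=\omega_{N-k}$. Moreover, $\omega_k$ is the mean number of $k$-element unions of components in the contact graph of a uniformly random $(n-1,N,d-1)$ code.

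### C. Spectral estimates

Let $A(x,y)=1[\,|x+y|<d\,]$ on $H_2^n$, diagonal included. Its restriction to either sublattice is a copy of the matrix $A_0(x,y)=1[\,|x+y|\le d-2\,]$ on $H_2^{n-1}$. Let $\Gamma_0$ be the graph on $H_2^{n-1}$ that joins the words at distance exactly $d-1$. It is bipartite and $\Delta$-regular. We use the scalar product $\langle f,g\rangle=\sum_xf(x)g(x)$.

**Lemma 1.**

(a) All eigenvalues of $A_0$ are at least $-\Lambda$.

(b) If $x$ and $y$ are not close, then $|B(x)\cap B(y)|\le\varepsilon V$.

(c) For $W\subset H_2^n$, one has $\langle1_W,A1_W\rangle\le(n+1)V|W|\,(|W|/2^n)^{\delta/2}$.

(d) Apart from the simple eigenvalues $\pm\Delta$, the eigenvalues of $\Gamma_0$ have modulus at most $\theta\Delta$, where $\theta=1-\delta(1-\delta)$.

The proof is in the Appendix.

## II. KNOWN RESULTS ON SUBLATTICE ORDERING

For $d=2$, codes are the independent sets of the hypercube. Korshunov and Sapozhenko [4] proved that there are $(2\sqrt e+o(1))2^{2^{n-1}}$ of them, the factor $\sqrt e$ being due to the exceptional words. Galvin [5] found the activity at which these words disappear, with a Poisson law in the critical window. Jenssen, Perkins and Potukuchi [6] treated codes of a given size. Hadas and Peled [7] recently proved long-range order on regular bipartite graphs under expansion assumptions.

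In all these works the exclusion graph is bipartite, so the particles of one sublattice do not interact and the localized phase is explicit. This is no longer so for $d\ge4$. In the range (3) the localized phase is itself a dense liquid, far outside the region $\tilde\rho=O(1)$ where the virial series is known to converge [8]. The container bounds of [9,10] apply to larger distances, but they concern only the logarithm of the number of codes.

After [1], Ramezanpour and Zecchina [11] found a solution of the cavity equations with unequal occupations of the two sublattices, which appears at $\tilde\rho=O(1)$. Their Eq. (29), expanded for a small minority fraction, gives the fraction $\nu/N$. They also noted that the contact graph at odd distance is bipartite. The cavity calculation is not rigorous, and it does not give the probability of complete localization.

Several of our tools come from earlier work:

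- The Poincaré inequality in Lemma 2 rests on the coercivity identity of Kondratiev, Kuna and Ohlerich [12]. The least eigenvalue criterion for the hard-core model is due to Chen, Chen, Chen, Yin and Zhang [13]. Göbel *et al.* [14] use spectral gaps to control continuum gases.
- The conditioning on the exterior of a ball in Lemma 3 follows Jenssen, Joos and Perkins [15].
- Lemma 5 uses an interpolation in the spirit of Guerra and Toninelli [16]. Interpolations for this model are also discussed in [11].
- The encoding of a configuration by a greedily selected subset is the container method of Kleitman and Winston [17] and of Sapozhenko.

To our knowledge, no threshold for complete localization has been proved for any $d>2$.

## III. THE LOCALIZED PHASE AT HIGH DENSITY

Let $Y=\min(|C\cap H_e|,|C\cap H_o|)$ be the number of exceptional words of a code $C$. The Poisson law of mean zero is understood as the point mass at zero.

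**Theorem 1.** *Assume (3), and let $C$ be a uniformly random $(n,N,d)$ code.*

*(i) If $\nu\to\nu_0\in[0,\infty)$, then $Y$ converges in law to a Poisson variable of mean $\nu_0$, and*
$$\frac{\Omega(n,N,d)}{\Omega(n-1,N,d-1)}\to2e^{\nu_0}.$$

*(ii) If $\nu\to\infty$, then $Y/\nu\to1$ in probability, and the ratio above is $e^{(1+o(1))\nu}$.*

**Theorem 2.** *Assume (3), and let $I$ be the number of isolated vertices in the contact graph of a uniformly random $(n-1,N,d-1)$ code.*

*(i) If $\nu\to\nu_0\in[0,\infty)$, then $I$ converges in law to a Poisson variable of mean $\nu_0$. With probability tending to one the other vertices form a single component, so that the code has exactly $2^{1+I}$ extensions.*

*(ii) If $\nu\to\infty$, then $I/\nu\to1$ in probability.*

**Corollary.** *Let $d$ be even and $d/n\to\delta\in(0,1/2)$, with $\delta$ satisfying (6). Let $N\to\infty$ in such a way that, for a fixed real $t$,*
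$$\frac N{2^{n-1}}\binom{n-1}{d-1}=\ln N+t+o(1).$$
*Then the fraction of $(n,N,d)$ codes contained in one sublattice tends to $\exp(-e^{-t})$. So does the fraction of $(n-1,N,d-1)$ codes whose only extensions are the two parity extensions.*

Indeed, for such $N$ we have $\nu\to e^{-t}$ and $\tilde\rho\sim\tilde\rho_{\rm loc}$, so (3) holds. The limit is the one found by Erdős and Rényi [18] for the connectivity of a random graph.

The proof regards the exceptional words as defects in a liquid living on $H_e$. Moving a word to the odd sublattice gives a factor $z$ and $M$ choices of position. It also requires a void of volume $V_o$, which has probability about $e^{-rV_o}$. This explains (8). Subsections A–C establish these estimates at fixed particle number. Subsection D shows that the defects are a negligible fraction of the code. Subsection E shows that defects gain nothing appreciable by sharing their voids, and subsection F completes the proof.

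### A. Voids in the liquid

**Lemma 2.** *Consider the codes contained in one sublattice and having at most $m\le\infty$ words, with probability proportional to $\prod_{x\in C}\lambda(x)$, where $0\le\lambda(x)\le z_*$. Put $w(x)=w_C(x)=\lambda(x)1[x\in F,\ |C|<m]$ and $D_xf(C)=f(C\cup x)-f(C)$. Then for every function $f$ and every set of sites $U$,*
$$(1-\eta)\operatorname{Var}f\le\mathbb E\sum_xw(x)(D_xf)^2,\tag{10}$$
$$\mathbb P(C\cap U=\emptyset)\le\exp\big[-(1-\eta)\,\mathbb E|C\cap U|\big].\tag{11}$$

*Proof.* For any function $G$ we have the insertion identity
$$\mathbb E\sum_{x\in C}G(x,C\setminus x)=\mathbb E\sum_xw(x)G(x,C).\tag{12}$$
Hence the birth and death generator $\mathcal Lf(C)=\sum_xw(x)D_xf(C)-\sum_{x\in C}D_xf(C\setminus x)$ is reversible. Its Dirichlet form $\mathcal E(f)$ is the right side of (10), and it is irreducible on the support of the measure.

Let $w_2(x,y)=w_C(x)w_{C\cup x}(y)$, which is symmetric in $x$ and $y$. Expanding the square and applying (12) once or twice gives
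$$\mathbb E(\mathcal Lf)^2=\mathcal E(f)+\mathbb E\sum_{x,y}w_2(x,y)(D_xD_yf)^2+\mathbb E\sum_{x,y}\big[w(x)w(y)-w_2(x,y)\big]D_xf\,D_yf .$$
The square bracket equals $w(x)w(y)A(x,y)$ if $|C|\le m-2$. It equals $w(x)w(y)$ if $|C|=m-1$, in which case the sum is a square, and it vanishes if $|C|=m$. By Lemma 1(a), the last term is at least $-\Lambda\,\mathbb E\sum_xw(x)^2(D_xf)^2\ge-\eta\,\mathcal E(f)$. Thus every nonzero eigenvalue of $-\mathcal L$ is at least $1-\eta$, which is (10).

Now multiply the activities in $U$ by $s\in(0,1]$, and let $X=|C\cap U|$. By (10) and (12),
$$s\,\frac{d}{ds}\mathbb E_sX=\operatorname{Var}_sX\le\frac{\mathbb E_sX}{1-\eta}.$$
Therefore $\mathbb E_sX\ge s^{1/(1-\eta)}\mathbb EX$, and $-\ln\mathbb P(X=0)=\int_0^1\mathbb E_sX\,ds/s\ge(1-\eta)\mathbb EX$. ∎

### B. Equation of state

Let $\mathbb P^\lambda$ be the grand canonical measure on $H_e$, with constant activity $\lambda$ and $m=\infty$. Let $\mathcal Z(\lambda)$ be its partition function. The occupation probability $u$ is the same at every even site.

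**Lemma 3.** *Uniformly for $0<\lambda\le z_*$,*
$$\ln(\lambda/u)=uV_e+O(\varepsilon).\tag{13}$$
*Consequently, if $r_\lambda$ solves $r_\lambda e^{r_\lambda V_e}=\lambda$, then $u=(1+O(\varepsilon))r_\lambda$ and*
$$\ln\mathcal Z(\lambda)=(1+O(\varepsilon))\,M\big(r_\lambda+\tfrac12r_\lambda^2V_e\big).\tag{14}$$

*Proof.* Put $b=uV_e$ and $q=\ln(\lambda/u)-b$. Fix $x\in H_e$ and let $U=B(x)\cap H_e$. By (12) and (11),
$$u=\lambda\,\mathbb P^\lambda(C\cap U=\emptyset)\le\lambda e^{-(1-\eta)b}.$$
This gives $b\le n$ and $q\ge-\eta n$.

Let $G$ be the set of sites of $U$ that are not excluded by $C\setminus U$. Given $C\setminus U$, the probability that $U$ is empty is at least $e^{-\lambda|G|}$. By Jensen's inequality,
$$b+q\le\lambda\sum_{y\in U}\mathbb P^\lambda(y\in G).$$
The sites close to $x$ contribute at most $\lambda Q$.

Take $y$ not close to $x$. If $y\in G$, then either $y$ is free, which has probability $u/\lambda$, or some $y'\in U\cap B(y)$ belongs to $C$. By Lemma 1(b) there are at most $\varepsilon V$ choices of $y'$. By (12),
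$$\mathbb P^\lambda(y\in G,\ y'\in C)=\lambda\,\mathbb P^\lambda\big(C\text{ avoids }(B(y)\setminus B(x))\cup B(y')\big).$$
By (11) the last probability is at most $2e^{-b}$. If $y'$ is not close to $y$, the avoided set has at least $2V_e-\varepsilon V$ even sites, and the probability is at most $2e^{-2b}$. Using $\lambda V_ee^{-b}=be^q$ we obtain
$$q\le\lambda Q+2\lambda^2V_e\big(\varepsilon Ve^{-2b}+Qe^{-b}\big)\le\varepsilon(1+e^{2q}).$$

This inequality excludes the value $q=1$. Since $q$ is continuous in $\lambda$ and tends to $0$ as $\lambda\to0$, we have $q<1$ throughout, and then $q\le\varepsilon$. Finally, (14) follows by integrating $d\ln\mathcal Z/d\ln\lambda=Mu$. ∎

### C. Fixed number of particles

Let $\mathbb P_m$ be the uniform measure on the $\Omega_m$ codes of size $m$ in $H_e$.

**Lemma 4.** *Let $K/N$ be negligible. Uniformly for $0\le k\le K$:*

(a) $\mathbb P_{N-k}(C\cap U=\emptyset)\le(1+\varepsilon)e^{-(1-\varepsilon)r|U|}$ for every $U\subset H_e$;

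(b) $\mathbb P_{N-k}(y\in F)=(1+o(1))e^{-rV_o}$ for every $y\in H_o$;

(c) $\Omega_{N-k}/\Omega_N=[(1+o(1))z]^k$.

*Moreover,*

(d) $\ln(z^N\Omega_N)\ge N+\tfrac12Na-\varepsilon N$.

*Proof.* Let $N/2\le m\le N$ and put $\alpha=mV_e/M$.

*Step 1: choice of the activity.* By (10), $\operatorname{Var}|C|\le2\,\mathbb E|C|$ under $\mathbb P^\lambda$. At $\lambda=z_*$, Lemma 3 shows that $\mathbb E|C|/N$ stays above a constant larger than one. By continuity there is $z_m\le z_*$ with $\mathbb P^{z_m}(|C|\ge m)=1/2$. Chebyshev's inequality gives $\mathbb E^{z_m}|C|=m+O(\sqrt m)$, so by (13)
$$z_m=(1+O(\varepsilon))\,\frac mM\,e^{\alpha}.$$
Apply (10) to $f=1[|C|\ge m]$. By (12) the result is $(1-\eta)/4\le m\,\mathbb P^{z_m}(|C|=m)$. Hence
$$\mathbb P^{z_m}(|C|=m)\ge2^{-n},\qquad\text{and so}\qquad\Omega_j\le2^nz_m^{m-j}\,\Omega_m\quad\text{for all }j.\tag{15}$$
For $m=N$, the first inequality and (14) prove (d).

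*Step 2: lower bound for one void.* Let $b_x=|B(x)\cap H_e|\in\{V_e,V_o\}$. We claim that for every $x\in H_2^n$
$$\mathbb P_m(x\in F)\ge(1-o(1))\,e^{-mb_x/M}.\tag{16}$$

Let $\ell=n^{12}$ and $y_1,\dots,y_\ell\in H_e$. Suppose that $j$ of these sites are not close to any of their predecessors. By Lemma 1(b), their balls cover at least $j(V_e-\varepsilon V)$ even sites. By (11), the $\mathbb P^{z_m}$-probability that all the $y_i$ are free is at most $[(1+\varepsilon)e^{-\alpha}]^j$. Summing over the $y_i$, and using $Qe^\alpha/V\le z_*Q$, we get
$$\mathbb E^{z_m}|F_e\cap B(x)|^\ell\le\big[(1+\varepsilon)b_xe^{-\alpha}+\ell Q\big]^\ell\le\big[(1+\varepsilon)b_xe^{-\alpha}\big]^\ell .$$
Call a code *regular* if $|F_e\cap B(x)|\le(1+n^{-2})b_xe^{-\alpha}$ for all $x$. By Markov's inequality and a union bound, the irregular codes have $\mathbb P^{z_m}$-probability at most $e^{-n^9}$.

List the words of a sample from $\mathbb P_m$ in random order as $X_1,\dots,X_m$. Let $L=n^5$ and $C'=\{X_1,\dots,X_{m-L}\}$. By (15) there are at most $2^ne^{-n^9}z_m^L\Omega_m$ irregular codes of size $m-L$. Each lies in at most $M^L$ codes of size $m$. So $C'$ is irregular with probability at most $e^{-n^8}$.

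The last $L$ words belong to $F_e(C')$. Counting ordered codes and using (15), the probability that $|F_e(C')|\le(1-n^{-2})Me^{-\alpha}$ is therefore at most
$$\frac{(m-L)!\,\Omega_{m-L}}{m!\,\Omega_m}\big[(1-n^{-2})Me^{-\alpha}\big]^L\le2^n\big[(1+\varepsilon)(1-n^{-2})\big]^L\le e^{-n^3/2}.$$

If $C'$ is regular, the next $L-1$ words destroy at most $2LVe^{-\alpha}\le\varepsilon Me^{-\alpha}$ free even sites. Given $X_1,\dots,X_{m-1}$, the word $X_m$ is uniform on the free even sites. Thus, outside an event of probability at most $e^{-n^2}$,
$$\mathbb P\big(X_m\in B(x)\mid X_1,\dots,X_{m-1}\big)\le p\equiv(1+3n^{-2})\,b_x/M .$$
Let $\pi_j$ be the probability that $X_1,\dots,X_j\notin B(x)$. By exchangeability, for $j<m$,
$$\pi_j-\pi_{j+1}=\mathbb P\big(X_1,\dots,X_j\notin B(x),\ X_m\in B(x)\big)\le p\,\pi_j+e^{-n^2}.$$
Hence $\pi_m\ge(1-p)^m-me^{-n^2}$. Since $mb_x/M=O(n)$ and $p$ is negligible, (16) follows.

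*Step 3: upper bound for all voids.* Double counting gives, for even $x$,
$$(j+1)\,\Omega_{j+1}=M\,\Omega_j\,\mathbb P_j(x\in F).\tag{17}$$
With (16), this shows that $\Omega_j\le2z\,\Omega_{j+1}$ for $N/2\le j<N$.

Take $m=N-k$, and consider the measure of Lemma 2 with activity $z_*$ and at most $m$ words. The weight of the size $j$, relative to that of the size $m$, is at most $(2z/z_*)^{m-j}$ if $j\ge N/2$. For $j<N/2$ it is at most $2^n(2z/z_*)^{m-j}$ by (15), and then $m-j\ge N/4$. So this measure gives probability at least $1-\varepsilon$ to $|C|=m$.

The measure is invariant under even translations, and conditioned on $|C|=m$ it is $\mathbb P_m$. Hence (11) gives (a). From (a) and (16) we get $\mathbb P_{N-k}(x\in F)=(1+o(1))e^{-rb_x}$. For odd $x$ this is (b), and for even $x$ it gives (c) through (17). ∎

### D. Can the two parities coexist?

**Lemma 5.** *There is an integer $K\ge\nu+n$, with $K/N$ negligible, such that $\sum_{K<k<N-K}\omega_k\to0$.*

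*Proof.* Write $A=A'+\Gamma$. Here $A'(x,y)=1$ if $x$ and $y$ differ in at most $d-2$ of the first $n-1$ coordinates, and $\Gamma(x,y)=1$ if $x_n=y_n$ and $|x+y|=d-1$. The two matrices have disjoint supports. The graph $\Gamma$ consists of two copies of $\Gamma_0$, one in each half cube. The matrix $A'$ is the tensor product of $A_0$ with the $2\times2$ matrix of ones. By Lemma 1(a), for every vector $w$,
$$\langle w,A'w\rangle\ge\frac{V_e}{M}\Big(\sum_xw(x)\Big)^2-2\Lambda\langle w,w\rangle.\tag{18}$$
We will trade the interaction $A'$ for a change of activity, while rewarding the configurations in which the parities coexist.

*Step 1: the reward.* Fix $c\in(0,1/10]$ so small that $e^c(3+\theta^2)/4\le(1-c)^3$. For $i,j\ge0$ let
$$\psi(i,j)=\frac{ij}{i+j+N}.$$
We have $0\le\psi\le\min(i,j)$. The first partial derivatives of $\psi$ lie in $[0,1]$, and the second ones are at least $-2/N$.

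Let $\mathbf x=(x_1,\dots,x_k)$ be a sequence of sites, repetitions allowed. Let $i_b$ and $j_b$ count its even and odd points with last bit $b$, and put
$$\Theta(\mathbf x)=\exp\big[c\,\psi(i_0,j_0)+c\,\psi(i_1,j_1)\big].$$

*Step 2: interpolation.* For $0\le s\le1$ define
$$\Xi(s)=\sum_{k\ge0}\frac{(re^{sa})^k}{k!}\sum_{x_1,\dots,x_k}\Theta(\mathbf x)\prod_{i<j}\big[1-sA'(x_i,x_j)\big]\big[1-\Gamma(x_i,x_j)\big],$$
and let $\mathbb E_s$ be the corresponding average. Then $\Xi(1)=\sum_Cz^{|C|}\Theta(C)$, summed over all codes of distance $d$ in $H_2^n$. Put
$$w(x)=re^{sa}\,\frac{\Theta(\mathbf x,x)}{\Theta(\mathbf x)}\prod_i\big[1-sA'(x,x_i)\big]\big[1-\Gamma(x,x_i)\big],\qquad S=\sum_xw(x).$$
We have $0\le w\le e^cz\le z_*$ and $\mathbb E_sk=\mathbb E_sS$. Differentiating term by term,
$$\frac{d\ln\Xi}{ds}=\mathbb E_s\Big[aS-\frac12\sum_{x,y}A'(x,y)\,w(x)w(y)\,\frac{\Theta(\mathbf x,x,y)\,\Theta(\mathbf x)}{\Theta(\mathbf x,x)\,\Theta(\mathbf x,y)}\Big].$$
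The last fraction is at least $1-2/N$. By (18),
$$\frac{d\ln\Xi}{ds}\le\max_S\Big[(a+\eta)S-\Big(1-\frac2N\Big)\frac{V_eS^2}{2M}\Big]\le\tfrac12Na+\varepsilon N.\tag{19}$$

*Step 3: the bipartite gas.* At $s=0$ the half cubes decouple, so $\Xi(0)=\Xi_0^2$, where $\Xi_0$ refers to one copy of $\Gamma_0$. Call its sides $E$ and $O$; each has size $M'=M/2$. The support $J$ of a contributing sequence is an independent set. The reward can be bounded by multiplying the activity $r$ by $e^c$ on one side, and we may choose which.

Scan $J\cap O$ in a fixed order. Select a vertex whenever it has more than $c\Delta$ neighbours that are not adjacent to previously selected vertices. Let $T_O$ be the selected set and $U\subset E$ its neighbourhood. Then $|U|\ge c\Delta|T_O|$, and
$$J\subset(E\setminus U)\cup R,\qquad R=\{y\in O:\ y\text{ has at least }(1-c)\Delta\text{ neighbours in }U\}.$$
Scanning $J\cap E$ gives in the same way $T_E$ and $U'\subset O$. There are three cases.

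- If $|U|\le\frac34M'$, put $T=T_O$ and $\mu=|U|/M'$. By Lemma 1(d),
$$(1-c)^2\Delta^2|R|\le\|\Gamma_01_U\|^2\le\Delta^2|U|\big[\mu+\theta^2(1-\mu)\big]\le\Delta^2|U|\,\frac{3+\theta^2}{4}.$$
Thus $e^c|R|\le(1-c)|U|$. With the factor $e^c$ on $O$, the total activity of $(E\setminus U)\cup R$ is at most $r(M'-c|U|)$.
- If $|U|>\frac34M'$ and $|U'|\le\frac34M'$, exchange the roles of the two sides.
- Otherwise put $T=T_O\cup T_E$, so that $c\Delta|T|\le2M'$. The set $(E\setminus U)\cup(O\setminus U')$ contains $J$, and its total activity is at most $re^cM'/2\le r(1-2c)M'$.

In each case $J$ contains $T$, and it lies in a set determined by $T$ whose total activity is at most $r(M'-c^2\Delta|T|)$. Summing over multiplicities, a site of activity $\lambda$ contributes $e^\lambda$ if it may be occupied, and $e^\lambda-1\le2r$ if it must be. Therefore
$$\Xi_0\le3e^{rM'}\sum_T\big(2re^{-c^2r\Delta}\big)^{|T|}\le3\exp\big[\tfrac12N+2Ne^{-c^2r\Delta}\big]\le e^{N/2+\varepsilon N}.\tag{20}$$
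The last step uses $r\Delta/\ln n\to\infty$.

*Step 4: alignment of the half cubes.* By (19), (20) and Lemma 4(d),
$$\sum_{|C|=N}\Theta(C)\le z^{-N}\Xi(1)\le e^{\varepsilon_1N}\Omega_N$$
for some negligible $\varepsilon_1\ge N^{-1/2}$. Any coordinate can play the role of the last one. So all but $ne^{-\varepsilon_1N}\Omega_N=o(\Omega_N)$ codes satisfy $\ln\Theta\le2\varepsilon_1N$ for every choice of the coordinate.

Consider such a code. Since $\psi(i,j)\ge\min(i,j)^2/2N$ for $i+j\le N$, each of the $2n$ half cubes has a parity with at most $K'=2N\sqrt{\varepsilon_1/c}$ words. If two opposite halves have the same such parity, then $Y\le2K'$. Otherwise, for each $i$ there is a bit $\xi_i$ such that at most $K'$ even words have $x_i\ne\xi_i$. Then all but $nK'$ even words equal $(\xi_1,\dots,\xi_n)$, so $Y\le nK'+1$. We take $K=\lceil nK'+\nu+n\rceil$. ∎

### E. The gas of defects

We fix $K$ as in Lemma 5. For $T\subset H_o$ define
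$$U(T)=H_e\cap\bigcup_{y\in T}B(y),\qquad R(T)=\{y\in H_o:\ |B(y)\cap U(T)|>V/n^2\}.$$
Thus $U(T)$ is the void required by the defects in $T$, and $R(T)$ is the region where another defect could share an appreciable part of it. The next lemma shows that this region has almost no room for defects, because they exclude one another.

**Lemma 6.** *If $|T|\le K$, then $\sum_Dz_*^{|D|}\le e^{\varepsilon|T|}$, where the sum is over the codes $D\subset R(T)$.*

*Proof.* We may assume $T\ne\emptyset$. Let $W\subset H_o$ consist of the sites at distance one from a site of $U(T)$. Then $|W|\le nV|T|$, so $|W|/2^n\le n\tilde\rho K/N$ is negligible. By Lemma 1(c),
$$\langle1_W,(A+\Lambda)1_W\rangle\le\varepsilon V^2|T|.$$
Let $y\in R(T)$. Moving each site of $B(y)\cap U(T)$ one step towards $y$ defines a map into $B(y)\cap W$ that is at most $n$-to-one. Hence $(A1_W)(y)\ge V/n^3$.

Consider the grand canonical gas on $R(T)$ at activity $\lambda\le z_*$. Let $u(y)$ be its occupation probabilities and $S=\sum_yu(y)$. By (12) and (11), $u(y)\le\lambda e^{-(Au)(y)/2}$. If $S\ge2^{-n}$, concavity gives
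$$\langle u,(A+\Lambda)u\rangle\le2\sum_yu(y)\ln\frac1{u(y)}+\eta S\le2S\ln\frac{2^n}{S}+\eta S\le4nS .$$
The matrix $A+\Lambda$ is positive semidefinite on $H_o$. By the Cauchy-Schwarz inequality,
$$(SV/n^3)^2\le\langle u,(A+\Lambda)1_W\rangle^2\le4nS\cdot\varepsilon V^2|T|.$$
So $S\le\varepsilon|T|$, and this is trivially true also if $S<2^{-n}$.

The logarithm of the sum in the statement is $\int_0^{z_*}S\,d\lambda/\lambda$. Using $S\le2^n\lambda$ for $\lambda\le4^{-n}$, it is at most $2^{-n}+2n\varepsilon|T|$. ∎

Let $\omega_k^*\le\omega_k$ be the contribution to $\omega_k$ of the codes whose odd words have mutual distances strictly larger than $d$.

**Lemma 7.** *Uniformly for $0<t\le2$ and $K_1\le K$,*
$$\sum_{k\le K_1}t^k\omega_k\le(1+\varepsilon)\sum_{j\le K_1}\frac{[(1+o(1))\,t\nu]^j}{j!}.\tag{21}$$
*If $\liminf\nu>0$, then uniformly for $1\le k\le\nu+n$,*
$$\omega_k^*\ge\frac{[(1-o(1))\,\nu]^k}{k!}.\tag{22}$$

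*Proof.* Summing over the codes $D\subset H_o$ of size $k$, we have
$$\omega_k=\frac{\Omega_{N-k}}{\Omega_N}\sum_D\mathbb P_{N-k}\big(C\cap U(D)=\emptyset\big).\tag{23}$$
The event in (23) is the same as $D\subset F_o$.

For the upper bound, scan $D$ in a fixed order, starting from $T=\emptyset$. Add a word to $T$ whenever it is not in the current $R(T)$. At the end,
$$|U(T)|\ge|T|\,(V_o-V/n^2),\qquad D\setminus T\subset R(T).$$
By Lemma 4(a), and since $rV/n^2\to0$, the probability in (23) is at most $(1+\varepsilon)[(1+o(1))e^{-rV_o}]^{|T|}$. By Lemma 4(c), each word of $D$ carries a factor $(1+o(1))tz\le z_*$ in the left side of (21). By Lemma 6, the sum over $D\setminus T$ is at most $e^{\varepsilon|T|}$. There are at most $M^j/j!$ sets $T$ of size $j$, and $Mze^{-rV_o}=\nu$. This proves (21).

For the lower bound, work under $\mathbb P_{N-k}$ and put $\phi=Me^{-rV_o}=\nu/z$. Both $kQ/\phi$ and $kV_d/M$ are negligible. By Lemma 4(b), $\mathbb E|F_o|=(1+o(1))\phi$. By Lemmas 4(a) and 1(b), two odd sites are both free with probability at most $(1+\varepsilon)e^{-2rV_o}$ if they are not close, and at most $2e^{-rV_o}$ in any case. Hence
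$$\mathbb E|F_o|^2\le(1+\varepsilon)\phi^2+2Q\phi\le(1+\varepsilon)\phi^2 .$$

Call an ordered pair of sites of $F_o$ *bad* if their distance is at most $d$, equal sites included. The mean number of bad pairs is at most $2\phi^2V_d/M+2Q\phi\le\varepsilon\phi^2/k$. So with probability $1-o(1)$ we have $|F_o|\ge(1-o(1))\phi$, and there are at most $\phi^2/(n^2k)$ bad pairs.

On this event, discard the sites that are the first member of more than $\phi/(nk)$ bad pairs. There are at most $\phi/n$ of them. Choose $k$ of the remaining sites one after another, avoiding bad pairs. Each step offers at least $|F_o|-2\phi/n$ choices. Thus $F_o$ contains at least $[(1-o(1))\phi]^k/k!$ sets of $k$ sites with mutual distances larger than $d$. Now (23) and Lemma 4(c) give (22). ∎

### F. Proof of the theorems

By Lemma 5 and the symmetry $\omega_k=\omega_{N-k}$,
$$\frac{\Omega(n,N,d)}{\Omega_N}=2\Sigma+o(1),\qquad\Sigma=\sum_{k\le K}\omega_k\ge1 .$$
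Up to $o(1)$ in total variation, $Y$ takes the value $k\le K$ with probability $\omega_k/\Sigma$.

*Proof of Theorem 1.* Let $\nu\to\nu_0<\infty$. By (21), $\limsup\Sigma\le e^{\nu_0}$. For each fixed $k$ we have $\liminf\omega_k^*\ge\nu_0^k/k!$. This is (22) if $\nu_0>0$ and $k\ge1$, and it is trivial otherwise. These lower bounds add up to $e^{\nu_0}$, so
$$\Sigma\to e^{\nu_0},\qquad\omega_k\to\frac{\nu_0^k}{k!},\qquad\sum_{k\le K}(\omega_k-\omega_k^*)\to0 .\tag{24}$$
This proves (i).

Let $\nu\to\infty$. Then (21), together with (22) at $k=\lfloor\nu\rfloor$, gives $\Sigma=e^{(1+o(1))\nu}$. Fix $t\in(0,2]$ with $t\ne1$. By (21), the terms of $\Sigma$ with $k\ge t\nu$ (if $t>1$), or with $k\le t\nu$ (if $t<1$), add up to at most $e^{(t-t\ln t+o(1))\nu}$. Since $t-t\ln t<1$, this is $o(\Sigma)$, which proves (ii). ∎

*Proof of Theorem 2.* Recall from section I B that $\omega_k$ is the mean number of $k$-element unions of components. Any set of isolated vertices is such a union. A union counted by $\omega_k^*$ contains no contact, so it consists of isolated vertices. Therefore
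$$\omega_k^*\le\mathbb E\binom Ik\le\omega_k .$$

If $\nu\to\nu_0<\infty$, then by (24) the factorial moments of $I$ converge to those of the Poisson law, and $I$ converges in law. The mean number of components with size in $[2,K]$ is at most $\sum_{k\le K}(\omega_k-\omega_k^*)$, which tends to zero. By Lemma 5, the same holds for sizes strictly between $K$ and $N-K$. With probability tending to one, every vertex is thus either isolated or in a component of size at least $N-K>N/2$. There is at most one such component, and there is one because $I<N$ with probability tending to one. This proves (i).

If $\nu\to\infty$, then (22) and (21) with $K_1=1,2$ give $\mathbb EI=(1+o(1))\nu$ and $\mathbb E\binom I2\le(1+o(1))\nu^2/2$. Chebyshev's inequality proves (ii). ∎

## IV. CONCLUSIONS

For even $d$, and for $\delta$ satisfying (6), a typical code starts to obey an exact parity check at the density (5). It continues to do so up to the end of the range (3). Below the threshold, and within (3), the minority fraction is $\exp[-(2-4\delta+o(1))\tilde\rho]$. The last exceptional words form a Poisson gas, and they correspond to the last isolated vertices of a contact graph.

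Thus the completely localized phase suggested in [1] exists for these values of $\delta$, but it is not reached by a jump of the minority fraction. It begins at a density linear in $n$, far above the density of order one where sublattice order is predicted to appear [11]. We have not studied that first transition here.

The upper limit in (3) comes from the least eigenvalue of $A_0$, which is where the exponent $\varphi_S$ enters. We expect (5) to be the threshold for every $\delta<1/2$, but we have not proved this when (6) fails. We also do not know whether localization persists up to the maximal size of a code. That question involves the glassy or crystalline phases discussed in [1], which our method does not reach.

## APPENDIX: ESTIMATES ON HAMMING BALLS

We prove Lemma 1.

(a) Define the Krawtchouk polynomials by $\sum_iK_i(m,x)t^i=(1-t)^x(1+t)^{m-x}$, and put $\ell=d-2$, $m=n-2$. The constant function has eigenvalue $V_e>0$. A character of weight $x+1\ge1$ has eigenvalue
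$$\sum_{i\le\ell}K_i(n-1,x+1)=K_\ell(m,x).$$
Consider the recurrence $(m-2x)K_i=(i+1)K_{i+1}+(m-i+1)K_{i-1}$. It shows that, at a root of $K_\ell$, the number $m-2x$ is an eigenvalue of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i(m-i+1)}$, $1\le i<\ell$. So all the roots lie in an interval
$$|x-m/2|\le n\sqrt{\delta(1-\delta)}+o(n).$$
Since $\ell$ is even, $K_\ell$ is positive outside this interval. For integers $x$ inside it, Parseval's identity $\sum_x\binom mxK_\ell(m,x)^2=2^m\binom m\ell$ gives
$$|K_\ell(m,x)|\le\exp\Big\{\frac n2\Big[\ln2+v(\delta)-v\big(\tfrac12-\sqrt{\delta(1-\delta)}\big)\Big]+o(n)\Big\}=Ve^{-n\varphi_S+o(n)}\le\Lambda .$$

(b) Let $p=(d-1)/n$ and $P(x,y)=p^{|x+y|}(1-p)^{n-|x+y|}$. The binomial law with parameters $n,p$ has its mode at $d-1$, where its mass is at least $1/(n+1)$. Since $P$ decreases with the distance, $A\le(n+1)VP$ entrywise. Therefore
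$$|B(x)\cap B(y)|\le(n+1)V\sum_s\sqrt{P(x,s)P(y,s)}=(n+1)V\big(2\sqrt{p(1-p)}\big)^{|x+y|}.$$
This is at most $\varepsilon V$ when $|x+y|>\gamma n$.

(c) The small-set expansion theorem, a consequence of Bonami's hypercontractive inequality [19, Sec. 9.5], states that
$$\langle1_W,P1_W\rangle\le|W|\,(|W|/2^n)^{p/(1-p)}$$
for all $W\subset H_2^n$ and $0\le p\le1/2$. We combine this with $A\le(n+1)VP$.

(d) The eigenvalue associated with a set $T$ of coordinates is $\Delta\,\mathbb E(-1)^{|S\cap T|}$, where $S$ is a uniformly random set of $d-1$ of the $n-1$ coordinates. If $T$ is neither empty nor full, choose $i\in T$ and $j\notin T$. On the event that $S$ contains exactly one of $i$ and $j$, exchanging them reverses the sign. This event therefore contributes zero. Its probability tends to $2\delta(1-\delta)$, which proves the bound. ∎
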